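# Switching to a constraint preconditioner along the central path: sharp worst-case bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Dollar, Gould, Schilders and Wathen suggested that, once the (2,2) block of its saddle-point systems is small, an interior point method should switch permanently to a constraint preconditioner that omits this block. They left open when to switch. We determine the worst-case consequences of a switch on the exact central path of a convex quadratic program with at most $N$ inequality constraints. The constraints kept in the (2,1) block are fixed, the preconditioner has the exact (1,1) block, and we count conjugate gradient iterations for a fixed tolerance and the worst right-hand side.

Suppose that the preconditioned eigenvalues lie within $\varepsilon$ of 1 at the switch. For $\varepsilon\le 1/N$, the worst later system needs $\varepsilon N^2+O(1+\sqrt\varepsilon N)$ iterations. If the kept constraints form the active set of a strictly complementary solution and $N^{-2}\le\varepsilon\le1$, the worst case has order $\min\{\varepsilon N^2,(\varepsilon N^4)^{1/6}+\varepsilon N\}$. We also determine how often one path can alternate between such a cluster and a system that needs $k$ iterations. For $\varepsilon\le1/N$ and $1\ll k\ll\varepsilon N^2$, the answer is $2^{\Theta(N)}$ if $k\ll(\varepsilon N^4)^{1/6}$, and $N^{\Theta(\varepsilon N^2/k)}$ if $k\gg(\varepsilon N^4)^{1/6}$. Here $\ll$ means smaller by a sufficiently large constant factor.

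**Keywords** Constraint preconditioning · Interior point methods · Central path · Lower bounds

## 1 Introduction

Interior point methods generate sequences of linear systems with coefficient matrices

$$\mathcal K_C=\begin{bmatrix}A&B^T\\B&-C\end{bmatrix},\tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric, $B\in\mathbb R^{m\times n}$ has full row rank, and $C$ is diagonal and positive definite. A symmetric approximation $G$ to $A$ gives two natural preconditioners,

$$\mathcal P_C=\begin{bmatrix}G&B^T\\B&-C\end{bmatrix}\quad\text{and}\quad\mathcal P=\begin{bmatrix}G&B^T\\B&0\end{bmatrix}.\tag{1.2}$$

The second was analyzed for $C=0$ in [11]. Dollar, Gould, Schilders and Wathen [9] proposed using it when $C\neq0$, since a change in $C$ then requires no new factorization. They studied the eigenvalues that cluster at 1 for small $C$, and suggested starting with $\mathcal P_C$ and changing to $\mathcal P$ for the rest of the run. They left the choice of switching point open [9, Sects. 3.2 and 4].

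Later work has developed Krylov methods for $\mathcal P_C$ [8] and ways to update or reuse factorizations [3, 5, 6]. Its spectral bounds and residual tests involve the system about to be solved. A permanent switch needs a guarantee for systems that have not yet been formed. We give such guarantees and show that they are sharp. We know of no earlier sharp bounds of this kind.

### 1.1 Saddle-point problems along the central path

Consider the convex quadratic program

$$\text{minimize }\tfrac12x^THx+g^Tx\quad\text{such that}\quad c(x)=Jx+c_0\ge0,\tag{1.3}$$

with $\widehat m\le N$ constraints, where $N\ge3$. Its central path $(x(\mu),y(\mu))$ is defined by

$$Hx+g=J^Ty,\qquad c_i(x)y_i=\mu,\qquad y>0.\tag{1.4}$$

As in [9, Example 1.1], partition the constraints into a set $\mathcal A$ that is kept and a set $\mathcal I$ that is eliminated. With $Y=\operatorname{diag}(y)$, the Newton matrix is (1.1) with

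$$A=H+\mu^{-1}J_{\mathcal I}^TY_{\mathcal I}^2J_{\mathcal I},\qquad B=J_{\mathcal A},\qquad C=\mu Y_{\mathcal A}^{-2}.$$

We keep the partition fixed, so that $B$ is constant. Let $S=BA^{-1}B^T$, and let $\nu_1(\mu)\ge\dots\ge\nu_m(\mu)$ be the eigenvalues of $S^{-1}C$. Unlike $\|C\|$, they are unaffected by rescaling the constraints.

To isolate the cost of omitting $C$, we count iterations with $G=A(\mu)$. Then $\mathcal P_C$ is exact, and the non-unit eigenvalues of $\mathcal P^{-1}\mathcal K_C$ are $1+\nu_j$. Theorem 2.1 transfers our eigenvalue bounds to other $G$, but iteration counts are claimed only for $G=A(\mu)$.

Suppose that we switch at a point where $\nu_1\le\varepsilon$. Theorem 3.3 gives the largest number of iterations that a later system can need.

| Partition | Range | Worst-case iterations |
|---|---|---|
| arbitrary | $\varepsilon\le1/N$ | $\varepsilon N^2+O(1+\sqrt\varepsilon N)$ |
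| $\mathcal A$ is the active set of a strictly complementary solution | $N^{-2}\le\varepsilon\le1$ | $\Theta(\min\{\varepsilon N^2,(\varepsilon N^4)^{1/6}+\varepsilon N\})$ |
| $\mathcal I=\emptyset$, so that $\mathcal P$ never changes | $\varepsilon\le1$ | $\Theta(1+\varepsilon^2N)$ |

Thus a bounded iteration count is guaranteed in general only when $\varepsilon=O(N^{-2})$, even if the optimal active set is known. Theorem 3.6 shows that, a constant factor above this threshold, a method that switches back whenever convergence is slow may do so exponentially often.

Several of our tools come from linear programming. Lemma 2.3 is a form of the near-monotonicity of the central path [14]. The fact that a small scaled sensitivity keeps a variable positive underlies the tests of Todd [13] and Ye [15]. When $H=0$, the $\sqrt{\nu_j}$ are singular values of the lifting operator, whose stability on nearly straight segments of the path is studied in [2]. Steering a path with repeated constraints is due to Deza et al. [7], and Lemma 3.5 adapts the construction of Allamigeon, Benchimol, Gaubert and Joswig [1].

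## 2 Preconditioning $\mathcal K_C$ by $\mathcal P$ along the path

An *instance* is a problem (1.3) with a partition that satisfies the following assumptions.

**A1** The equations (1.4) have a solution for every $\mu>0$.

**A2** $B$ has full row rank $m\ge1$.

**A3** $H+J_{\mathcal I}^TJ_{\mathcal I}$ is positive definite.

By **A3**, $A$ is positive definite and the path is unique. We write $e$ for a vector of ones, and put

$$E=\varepsilon N^2,\qquad K=(\varepsilon N^4)^{1/6}.$$

In [9, Sect. 2.1], $G$ is scaled to dominate $A$ in order to obtain a real spectrum. For such $G$, the $\nu_j$ govern all eigenvalues above 1.

**Theorem 2.1** *If $A\preceq G\preceq\kappa A$, then the eigenvalues of $\mathcal P^{-1}\mathcal K_C$ are real and at least $1/\kappa$. Those exceeding 1 are numbers $\lambda_1\ge\dots\ge\lambda_m$ with*

$$\nu_j\le\lambda_j-1\le\kappa\nu_j+\sqrt{(\kappa-1)\nu_j}.$$

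*Proof* As in [9], $\lambda$ is an eigenvalue exactly when $T(\lambda)=(\lambda-1)^2B^TC^{-1}B-\lambda G+A$ is singular. For $x\ne0$, the real polynomial $x^*T(\lambda)x$ has degree at most two, is positive for $\lambda<1/\kappa$, and is nonpositive at 1. This proves the first claim.

For $\lambda>1$, put $Z=G/(\lambda-1)+(G-A)/(\lambda-1)^2$. The Schur complement of the leading block of $\mathcal K_C-\lambda\mathcal P$ is $BZ^{-1}B^T-C$. The $j$th largest eigenvalue $f_j(\lambda)$ of $(BZ^{-1}B^T)^{-1}C$ is continuous and strictly decreasing, and

$$\frac{\nu_j}{\lambda-1}\le f_j(\lambda)\le\frac{(\kappa\lambda-1)\nu_j}{(\lambda-1)^2}.$$

The eigenvalues above 1 solve $f_j(\lambda_j)=1$, which gives the bounds. □

### 2.1 Comparison of two points on the path

Let $L=\{(\xi,\eta):H\xi=J^T\eta\}$. This subspace contains the difference of any two points of the path. Define

$$\mathcal E_\mu(\xi,\eta)=\frac{\xi^TH\xi}{\mu}+\sum_{i\in\mathcal I}\frac{\eta_i^2}{y_i(\mu)^2}.$$

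**Lemma 2.2** *We have $w^TSw/\mu=\min\{\mathcal E_\mu(\xi,\eta):(\xi,\eta)\in L,\ \eta_{\mathcal A}=w\}$, with a minimizer that is linear in $w$. Hence $\nu_1(\mu)\le\varepsilon$ if and only if*

$$\sum_{i\in\mathcal A}\frac{\eta_i^2}{y_i(\mu)^2}\le\varepsilon\,\mathcal E_\mu(\xi,\eta)\quad\text{for all }(\xi,\eta)\in L.\tag{2.1}$$

*Proof* Let $X=[\,H^{1/2}\ \ -\mu^{-1/2}J_{\mathcal I}^TY_{\mathcal I}\,]$, so that $XX^T=A$. The constraints say that $X$ maps $(H^{1/2}\xi,\ \mu^{1/2}Y_{\mathcal I}^{-1}\eta_{\mathcal I})$ to $B^Tw$. The solution of least norm is $X^TA^{-1}B^Tw$. It has the required form, with $\xi=A^{-1}B^Tw$, and its squared norm is $w^TSw$. □

For $0<\mu\le\mu_0$, put

$$\theta=\frac{\mu}{\mu_0},\qquad\rho_i=\frac{y_i(\mu)}{y_i(\mu_0)},\qquad Q=\frac{\|H^{1/2}(x(\mu)-x(\mu_0))\|^2}{\mu_0}.$$

**Lemma 2.3** *We have*

$$Q+\sum_i(\rho_i+\theta/\rho_i)=\widehat m(1+\theta)\le2N,\tag{2.2}$$

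$$Q+\sum_{i:\rho_i\ge1}\rho_i\le N,\qquad Q+\|\rho-e\|^2\le N^2.\tag{2.3}$$

*Every primal–dual solution $(x^*,y^*)$ satisfies*

$$\mu^{-1}\|H^{1/2}(x^*-x(\mu))\|^2+\sum_iy_i^*/y_i(\mu)\le N.\tag{2.4}$$

*Proof* On $L$ we have $\xi^TH\xi=(J\xi)^T\eta$. Expanding this identity for the relevant differences gives (2.2) and (2.4).

The inequalities (2.3) are trivial if $\theta=1$. Otherwise, write (2.2) as

$$Q+\sum_i(\rho_i-\sqrt\theta)^2/\rho_i=\widehat m(1-\sqrt\theta)^2.$$

If $\rho_i\ge1$, then $\rho_i-\sqrt\theta\ge\rho_i(1-\sqrt\theta)$. Division by $(1-\sqrt\theta)^2$ gives the first inequality. Next, $(\rho_i-1)^2$ is at most 1 if $\rho_i<1$, and at most $1+(N-1)\rho_i$ otherwise. Hence $Q+\|\rho-e\|^2\le Q+N+(N-1)(N-Q)\le N^2$. □

**Theorem 2.4** *Suppose that $\nu_1(\mu_0)\le\varepsilon$ and $\mu\le\mu_0$. Then $\|\rho_{\mathcal A}-e\|^2\le E$. If $\delta>0$ and exactly $j$ entries of $\rho_{\mathcal A}$ are below $\delta$, then*

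$$\nu_{j+i}(\mu)\le\frac{E}{\delta^2i^2},\qquad1\le i\le m-j.\tag{2.5}$$

*In particular, if $E<1$, then $\nu_1(\mu)\le E/(1-\sqrt E)^2$.*

*Proof* Apply (2.1) at $\mu_0$ to the difference of the two points. With (2.3), this gives the first claim.

By (2.3), at most $i-1$ entries of $\rho_{\mathcal I}$ exceed $N/i$. Call these indices, and the $j$ indices in the statement, exceptional. For $w\in\mathbb R^m$, let $(\xi,\eta)$ be the minimizer in Lemma 2.2 at $\mu$. The vectors $w$ for which $\eta$ vanishes at all exceptional indices form a subspace of codimension at most $j+i-1$. On this subspace,

$$\frac{w^TC(\mu)w}{\mu}\le\frac1{\delta^2}\sum_{l\in\mathcal A}\frac{w_l^2}{y_l(\mu_0)^2}\le\frac{\varepsilon}{\delta^2}\mathcal E_{\mu_0}(\xi,\eta)\le\frac{\varepsilon N^2}{\delta^2i^2}\mathcal E_\mu(\xi,\eta)=\frac{E}{\delta^2i^2}\,\frac{w^TS(\mu)w}{\mu}.$$

The Courant–Fischer theorem gives (2.5). If $E<1$, take $\delta=1-\sqrt E$, so that $j=0$. □

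### 2.2 A family of examples

We build instances by prescribing their multipliers. A *core* consists of an integer $m\ge1$, a convex quadratic $\phi(z)$, a nonconstant affine function $\ell_0(z)$, and affine functions $\ell_i(z)$, $i\in\mathcal I$, whose gradients span the space of $z$. Repetitions are allowed. We require that

$$\phi-\mu\Big(m\log\ell_0+\sum_{i\in\mathcal I}\log\ell_i\Big)\tag{2.6}$$

has a minimizer $z(\mu)$ for each $\mu>0$. This holds in every core below, because the domain is nonempty and either it is bounded or $\phi$ grows at least linearly on it.

For a direction $\zeta$, let $\dot\ell=\nabla\ell^T\zeta/\ell$ denote the relative change of $\ell$ at $z(\mu)$. Define

$$\gamma(\mu)=\max_{\zeta\ne0}\frac{m\dot\ell_0^2}{\zeta^T\nabla^2\phi\,\zeta/\mu+\sum_{i\in\mathcal I}\dot\ell_i^2}.$$

We use a core in one of two ways, with all functions evaluated at $z(\mu)$.

- *Type Q.* Put $\omega(\mu)=\sqrt\mu/\ell_0$.
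- *Type L.* Assume that $\ell_1=\dots=\ell_m$, and put $\omega(\mu)=\ell_1/\ell_0$.

**Lemma 2.5** *For either type and any $\sigma_1,\dots,\sigma_{m-1}>0$, there is an instance with $m+|\mathcal I|$ constraints whose numbers $\nu_j(\mu)$ are*

$$\gamma(\mu),\quad\sigma_1^2\omega(\mu)^2,\ \dots,\ \sigma_{m-1}^2\omega(\mu)^2.$$

*It has $y_{\mathcal A}(\mu)=\ell_0(z(\mu))e$. It is a linear program if the type is L and $\phi$ is linear.*

*Suppose also that some $z^*$ satisfies $\ell_0(z^*)>0$, $\ell_i(z^*)=0$ for all $i\in\mathcal I$, and $\nabla\phi(z^*)=\sum_{\mathcal I}c_i^*\nabla\ell_i$ with all $c_i^*>0$. Then $\mathcal A$ is the active set of a strictly complementary solution.*

*Proof* Let the columns of $V$ be an orthonormal basis of $e^\perp\subset\mathbb R^m$, and let $\Sigma=\operatorname{diag}(\sigma_j)$. Introduce $w\in\mathbb R^{m-1}$ and set

$$y_{\mathcal A}=\ell_0(z)e+V\Sigma w,\qquad y_i=\ell_i(z)\quad(i\in\mathcal I).$$

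For type Q, use the objective $\phi(z)+\frac12\|w\|^2$. For type L, use $\phi(z)$ and add $Vw$ to the first $m$ entries of $y_{\mathcal I}$. By concavity of the logarithm, the objective minus $\mu\sum\log y_i$ is minimized at $(z(\mu),0)$.

The map $(z,w)\mapsto y$ is injective. Write its range as $\{y:Fy=f\}$, where $F$ has full row rank. On this set, write the objective as $\frac12\|Wy\|^2+c_0^Ty$ plus a constant. The instance is

$$\text{minimize }\tfrac12\|x_1\|^2+f^Tx_2\quad\text{such that}\quad W^Tx_1+F^Tx_2+c_0\ge0,$$

with $x_1$ omitted if the objective in $y$ is linear. Its equations (1.4) are the optimality conditions of the barrier problem just described, so **A1** holds. On $L$ we have $F\eta=0$ and $\xi^TH\xi=\|W\eta\|^2$.

A direction $(\zeta,\Delta w)$ with zero curvature and $\eta_{\mathcal I}=0$ must vanish, which gives **A2**. If $(F^T\xi_2)_{\mathcal I}=0$, then $(F^T\xi_2)_{\mathcal A}$ is orthogonal to the projection of $\ker F$ onto the coordinates $\mathcal A$. That projection is $\mathbb R^m$, so $\xi_2=0$. This gives **A3**.

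The two quadratic forms in (2.1) are

$$m\dot\ell_0^2+\frac{\|\Sigma\Delta w\|^2}{\ell_0^2}\qquad\text{and}\qquad\frac{\zeta^T\nabla^2\phi\,\zeta}{\mu}+\sum_{\mathcal I}\dot\ell_i^2+\frac{\|\Delta w\|^2}{\omega^2\ell_0^2}.$$

The variables $\zeta$ and $\Delta w$ decouple, and Lemma 2.2 gives the stated eigenvalues.

For the last claim, average the $c_i^*$ over identical functions, set $c^*_{\mathcal A}=0$, and let $y^*$ be the image of $(z^*,0)$. Then $c^*-W^TWy^*-c_0$ is orthogonal to $\ker F$, so it equals $F^Tx_2^*$ for some $x_2^*$. With $x_1^*=Wy^*$, we obtain the required solution. □

The following example shows that the threshold $\varepsilon<N^{-2}$ in Theorem 2.4 cannot be raised to $\varepsilon\le(N-1)^{-2}$.

**Example 2.6** Let $1\le m\le N-2$ and $M=N-m-1$. Take $\phi=z$ and $\ell_0=z-\delta$, with type Q. Let $\mathcal I$ consist of $M$ copies of $z$ and one copy of $1-z$. Then $z(\mu)$ satisfies

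$$\frac1\mu+\frac1{1-z}=\frac Mz+\frac m{z-\delta},\qquad\text{and}\qquad\gamma=\frac{m\,z^2/(z-\delta)^2}{M+z^2/(1-z)^2}.$$

The first equation gives $z/(1-z)\ge N-1-1/\mu$. Since $M\ge1$, we can fix a large $\mu_0$ and a small $\delta>0$ with $\gamma(\mu_0)<m/(N-1)^2$. The same equation gives $z-\delta\le N\mu$, so both $\gamma$ and $\omega$ tend to infinity as $\mu\to0$. For $m=1$, we have $\nu_1(\mu_0)<(N-1)^{-2}$ and $\nu_1(\mu)\to\infty$.

## 3 Convergence

From now on, $G=A(\mu)$. Fix a tolerance $\tau\in(0,1/2)$. Unless stated otherwise, implied constants depend only on $\tau$.

**Definition 3.1** The *iteration count* $\operatorname{it}(\mu)$ is the least degree of a polynomial $\pi$ such that $\pi(0)=1$ and $|\pi(1+\nu_j(\mu))|\le\tau$ for all $j$.

After an initial solve with $\mathcal P$, the residual has the form $(0,r)$, and $\mathcal K_C\mathcal P^{-1}$ maps it to $(0,(S+C)S^{-1}r)$. Conjugate gradients preconditioned by $\mathcal P$ is then conjugate gradients for $S+C$ preconditioned by $S$. At each step, the polynomial minimax bound for that method is attained by some initial error [10]. Thus $\operatorname{it}(\mu)$ is exactly the number of steps needed to reduce the energy norm of the error by the factor $\tau$ for every right-hand side.

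The first part of the next lemma uses the standard treatment of large outlying eigenvalues [4].

**Lemma 3.2**

1. *In the setting of Theorem 2.4, $\operatorname{it}(\mu)\le j+O(1+E^{1/4}\delta^{-1/2})$.*
2. *Let $p\ge3$, and let $\omega_-,\omega_+>0$ satisfy*
$$\sqrt\varepsilon\,\omega_+\ge3p\,\omega_-.\tag{3.1}$$
*There are $\sigma_1,\dots,\sigma_{p-1}>0$, with $\sigma_i^2\omega_-^2\le\varepsilon$, that have the following property. If all the numbers $\sigma_i^2\omega^2$ occur among the $\nu_j(\mu)$ for some $\omega\ge\omega_+$, then $\operatorname{it}(\mu)\ge p-1$.*

*Proof* For part 1, let $i=\lceil E^{1/4}\delta^{-1/2}\rceil$. Since $\operatorname{it}(\mu)\le m$, we may assume that $j+i\le m$. The polynomial $\prod_{l<j+i}(1-\lambda/(1+\nu_l))$ vanishes at the largest $j+i-1$ eigenvalues and has modulus at most 1 at the others. By (2.5), the others lie in $[1,1+i^2]$. Multiplication by a Chebyshev polynomial of degree $O(i)$ therefore achieves the tolerance.

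For part 2, let $t_1,\dots,t_{p-1}$ be the extreme points of the Chebyshev polynomial of degree $p-2$ on $[1,9p^2]$. Set $\sigma_i^2=t_i/\omega_+^2$, so that $\sigma_i^2\omega_-^2\le\varepsilon$ by (3.1). If $\omega\ge\omega_+$, the numbers $1+\sigma_i^2\omega^2$ are the corresponding extreme points of an interval whose endpoint ratio is at least $4p^2$. By equioscillation, any polynomial of degree at most $p-2$ with $\pi(0)=1$ has modulus at least

$$1\Big/\cosh\Big((p-2)\log\frac{2p+1}{2p-1}\Big)\ge\frac1{\cosh1}>\frac12$$

at one of them. □

### 3.1 The number of iterations after a switch

For a class of instances, let $k^*$ be the largest value of $\operatorname{it}(\mu)$ over all instances in the class and all $\mu\le\mu_0$ with $\nu_1(\mu_0)\le\varepsilon$.

**Theorem 3.3**

1. *For the class of all instances and $0<\varepsilon\le1/N$,*
$$E-4\le k^*\le E+O(1+\sqrt E).$$
*The upper bound holds for every $\varepsilon>0$.*
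2. *For instances in which $\mathcal A$ is the active set of a strictly complementary solution,*
$$k^*=\begin{cases}\Theta(\varepsilon N^2),&N^{-2}\le\varepsilon\le N^{-8/5},\\ \Theta(\varepsilon^{1/6}N^{2/3}),&N^{-8/5}\le\varepsilon\le N^{-2/5},\\ \Theta(\varepsilon N),&N^{-2/5}\le\varepsilon\le1.\end{cases}$$
3. *For instances with $\mathcal I=\emptyset$ and $0<\varepsilon\le1$, we have $k^*=\Theta(1+\varepsilon^2N)$.*

*Proof* We always have $k^*\ge1$. This covers the lower bounds whenever the block size $m$ or $p$ chosen below is less than 3.

*Part 1.* Take $\delta=\min\{1/2,E^{-1/2}\}$. Theorem 2.4 gives $j\le E/(1-\delta)^2\le E+6\sqrt E$, and Lemma 3.2 gives the upper bound.

For the lower bound, use Example 2.6 with $m=\lfloor\varepsilon(N-1)^2\rfloor$, so that $E-3<m\le N-2$. We have $\gamma(\mu_0)\le\varepsilon$. Since $\omega(\mu)\to\infty$, condition (3.1) holds with $p=m$, $\omega_-=\omega(\mu_0)$ and $\omega_+=\omega(\mu)$ for small $\mu$. Lemmas 2.5 and 3.2 give $k^*\ge m-1$.

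*Part 2, upper bound.* The assertion is that $k^*=\Theta(\min\{E,K+\varepsilon N\})$. Let $\rho_i^*=y_i^*/y_i(\mu_0)$. Since $\rho^*_{\mathcal I}=0$, (2.1) and (2.4) give $\|\rho^*_{\mathcal A}-e\|^2\le2\varepsilon N$. Hence at most $8\varepsilon N$ entries of $\rho^*_{\mathcal A}$ are below $1/2$.

By (2.4), $\sum_i\rho_i^*/\rho_i\le N$, so at most $2\delta N$ of the other indices in $\mathcal A$ have $\rho_i<\delta$. Take $\delta=K/N$, for which $E^{1/4}\delta^{-1/2}=K$. Lemma 3.2 gives $\operatorname{it}(\mu)=O(K+\varepsilon N)$, and part 1 gives $\operatorname{it}(\mu)=O(E)$.

*Part 2, the lower bound $\Omega(\varepsilon N)$.* Let $m=\lfloor\varepsilon N/2\rfloor$ and $M=\lceil N/2\rceil$. Take $\phi=z$, $\ell_0=z+\delta$ and $M$ copies of $z$ in $\mathcal I$, with type Q. The last condition of Lemma 2.5 holds at $z^*=0$.

We have $\gamma\le m/M\le\varepsilon$ and $M\mu\le z(\mu)\le N\mu$. Hence $\omega(1)\le1$ and $\omega(\delta)\ge1/((N+1)\sqrt\delta)$. For small $\delta$, (3.1) holds with $p=m$, so $k^*\ge m-1$.

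*Part 2, the lower bound $\Omega(\min\{E,K\})$.* Let $M=\lfloor N/3\rfloor$ and $m=\lfloor\beta\min\{E,K\}\rfloor$, where $\beta$ is a small absolute constant. Use two variables $(z,s)$ and type L, with

$$\phi=M\big(8z+s+\tfrac12(z+s)^2\big),\qquad\ell_0=1-s,\qquad\ell_1=s+4mz/M.$$

Let $\mathcal I$ consist of $m$ copies of $\ell_1$, one copy of $s$, and $M$ copies each of $z$ and $z+s$. There are $2M+2m+1\le N$ constraints. The last condition of Lemma 2.5 holds at the origin, because $\nabla\phi(0)$ lies in the open positive quadrant.

After division by $M\mu$, (2.6) becomes

$$\Phi_\mu-\frac{\log s+m\log\ell_1+m\log\ell_0}{M},\qquad\Phi_\mu=\frac{8z+s+\frac12(z+s)^2}{\mu}-\log z-\log(z+s).$$

The function $\Phi_\mu$ is strictly convex and independent of $m$ and $M$. Differentiation identifies its minimizer on $\{z>0,\ 0\le s\le1\}$ in two cases:

- for $\mu_0=280$ it is $(20,0)$, where the gradient is $(0,1/40)$;
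- for $\mu_1=20/3$ it is $(1,1)$, where the gradient is $(0,-1/20)$.

By the usual barrier gap bound, the minimizer of (2.6) minimizes $\Phi_\mu$ on this set to within $(2m+1)/M$. It therefore tends to the stated point as $m/M\to0$. Stationarity in $s$ reads

$$\partial_s\Phi_\mu=\frac1{Ms}+\frac m{M\ell_1}-\frac m{M\ell_0}.$$

At $\mu_0$, this gives $1/(Ms)\ge\partial_s\Phi_{\mu_0}-1/(4z)$, and the right side tends to $1/80$. For small $\beta$, it follows that $s=O(1/M)$ and

$$\gamma(\mu_0)\le ms^2/\ell_0^2=O(m/M^2),\qquad\omega(\mu_0)=O(m/M).$$

At $\mu_1$, it gives $m/(M\ell_0)\ge-\partial_s\Phi_{\mu_1}$, which tends to $1/20$. Hence $\omega(\mu_1)=\Omega(M/m)$.

For small $\beta$, the inequality $m\le\beta E$ gives $\gamma(\mu_0)\le\varepsilon$. The inequality $m^3\le\beta^3\sqrt\varepsilon N^2$ gives (3.1) with $p=m$. Again $k^*\ge m-1$.

*Part 3.* From (2.2) and $1/\rho_i\ge2-\rho_i$, we obtain

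$$Q\le(1-\theta)\sum_i(1-\rho_i)\le\sqrt N\|\rho-e\|.$$

Since $\mathcal I=\emptyset$, (2.1) gives $\|\rho-e\|^2\le\varepsilon Q$, and so $\|\rho-e\|^2\le\varepsilon^2N$. Thus $j\le4\varepsilon^2N$ entries of $\rho$ are below $1/2$. The other diagonal entries of $C$ grow by a factor of at most 4, and $S$ is constant. All but $j$ of the $\nu_i(\mu)$ are therefore at most $4\varepsilon$, which gives $\operatorname{it}(\mu)\le j+O(1)$.

For the lower bound, take $c(x)=x\in\mathbb R^N$. Split the coordinates into blocks of sizes $p=\lfloor\varepsilon^2N/17\rfloor$ and $N-p$, with normalized indicator vectors $a$ and $\bar a$. Let the columns of $V$ be an orthonormal basis of the vectors supported on the first block and orthogonal to $e$. For a diagonal $\Sigma$ with $0\prec\Sigma^2\preceq\varepsilon I$, set

$$H=\tfrac\varepsilon4(a\bar a^T+\bar aa^T)+\tfrac{3\varepsilon}4(I-VV^T)+V\Sigma^2V^T,\qquad g=e-He.$$

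Then $0\prec H\preceq\varepsilon I$ and $x(1)=y(1)=e$, so $\nu_1(1)\le\varepsilon$.

The span of $a$ and $\bar a$ contains $g$ and is invariant under $H$ and under entrywise inversion of positive vectors. The path therefore has constant values $\alpha$ and $\bar\alpha$ on the two blocks, and these do not depend on $\Sigma$. With $\chi=\sqrt{(N-p)/p}\ge4/\varepsilon$, the corresponding multipliers are

$$1+\tfrac{3\varepsilon}4(\alpha-1)+\tfrac{\varepsilon\chi}4(\bar\alpha-1)\qquad\text{and}\qquad1+\tfrac{3\varepsilon}4(\bar\alpha-1)+\tfrac\varepsilon{4\chi}(\alpha-1).$$

The second is at least $3/16$, so $\bar\alpha\to0$ as $\mu\to0$. Positivity of the first then gives $\liminf\alpha\ge1$. On the range of $V$, the matrix $S^{-1}C=HC$ has eigenvalues $\sigma_i^2\omega^2$, where $\omega=\alpha/\sqrt\mu\to\infty$. Lemma 3.2, with $\omega_-=1$, gives $k^*\ge p-1$. □

### 3.2 The number of reversals

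A method might switch to $\mathcal P$ whenever $\nu_1\le\varepsilon$, and return to $\mathcal P_C$ whenever the iteration count reaches $k$. We now determine how often this can happen.

**Definition 3.4** Let $R(\varepsilon,k,N)$ be the supremum of the integers $R$ for which some instance has points

$$\mu_1>\mu_1'>\mu_2>\mu_2'>\dots>\mu_R>\mu_R'$$

with $\nu_1(\mu_q)\le\varepsilon$ and $\operatorname{it}(\mu_q')\ge k$ for every $q$.

By Theorem 3.3, $R=0$ once $k$ exceeds $E+O(1+\sqrt E)$. For smaller $k$, we use a construction that passes the weight of $M$ repeated barrier terms back and forth between two variables.

Fix integers $b\ge2$, $d\ge1$ and $M\ge4d$, and put $h_l=b^{d-l}$. The variables are $u_0,v_0,\dots,u_d,v_d$. For $t>1$, $1\le l\le d$ and $0\le j\le b$, define

$$p_{u_l,j}=t^{\lfloor j/2\rfloor h_l}(u_{l-1}+t^{-jh_l}v_{l-1}),\qquad p_{v_l,j}=t^{\lceil j/2\rceil h_l}(u_{l-1}+t^{-jh_l}v_{l-1}).$$

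The *basic functions* are $p_{u_l,j}-u_l$, $p_{v_l,j}-v_l$, and the variables themselves. There are $D=2d(b+2)+2$ of them. Let $\Psi$ be the sum of their logarithms plus $M\log u_d$.

**Lemma 3.5** *Fix a non-integer $\lambda\in(0,b^d)$ and let $\mu=t^\lambda$. Given $u_0\in[1,2]$, let the other variables minimize $v_0-\mu\Psi$, and put $P=u_0\,\partial\Psi/\partial u_0$. The following hold for all sufficiently large $t$, uniformly in $u_0$.*

1. *$\sqrt\mu/u_d$ equals $t^{\operatorname{dist}(\lambda,2\mathbb Z)/2}$ up to factors independent of $t$.*
2. *If $\lfloor\lambda\rfloor$ is even, then $P\ge M$. If it is odd, then $P\le D$.*
3. *If $\lfloor\lambda\rfloor$ is even, every direction that fixes $u_0$ satisfies $\dot u_d^2\le4dM^{-2}\sum\dot\ell^2$, where the sum is over the basic functions.*

*Proof* For a variable $a$, let $P(a)$ be the sum of the positive terms in $a\,\partial\Psi/\partial a$. Then $P(a)\ge1$, $P(u_d)\ge M$ and $P(u_0)=P$. Stationarity gives $v_0=\mu P(v_0)$ and

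$$P(a)=\sum_{j=0}^b\frac a{p_{a,j}-a}\qquad(a\ne u_0,v_0).\tag{3.2}$$

All the basic functions are homogeneous, so Euler's identity gives

$$P(u_0)+P(v_0)=M+D.\tag{3.3}$$

Hence $\mu\le v_0\le(M+D)\mu$. From (3.2) and $P(a)\ge1$, we also have

$$\frac{\min_jp_{a,j}}{b+2}\le a<\min_jp_{a,j}.$$

Let $s_l=\operatorname{dist}(\lambda,2h_l\mathbb Z)$. We claim that $u_l$ and $v_l$ have orders $t^{(\lambda-s_l)/2}$ and $t^{(\lambda+s_l)/2}$. This holds for $l=0$, because $s_0=\lambda$.

For the induction, write $s=s_{l-1}$ and $h=h_l$. Since $s$ is not an integer, $ih<s<(i+1)h$ for some $0\le i<b$. Also $s_l=\operatorname{dist}(s,2h\mathbb Z)$. The exponents of $p_{u_l,j}/u_{l-1}$ and $p_{v_l,j}/u_{l-1}$ are

$$\lfloor j/2\rfloor h+\max\{0,s-jh\}\qquad\text{and}\qquad\lceil j/2\rceil h+\max\{0,s-jh\}.$$

The first is minimized only by the odd member of $\{i,i+1\}$, with value $(s-s_l)/2$. The second is minimized only by the even member, with value $(s+s_l)/2$. This proves the claim and part 1.

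For $a\ne u_0,v_0$, let $p_a$ be the function $p_{a,j}$ of least exponent. One of its two terms accounts for a fraction $1-o(1)$ of it. Call the variable in that term the *parent* $a'$ of $a$. The exponents of $a$ and $a'$ have the same derivative in $\lambda$. The exponent of $u_d$ has derivative 0 if $\lfloor\lambda\rfloor$ is even, and 1 otherwise. The chain of parents from $u_d$ therefore ends at $u_0$ in the even case and at $v_0$ in the odd case.

The other terms of (3.2) tend to zero, so

$$\frac{p_a}{p_a-a}=P(a)+1-o(1),\qquad P(a')\ge(1-o(1))\frac{p_a}{p_a-a}.$$

By induction along the chain, $p_a/(p_a-a)\ge M$ and $P(a')\ge M$ for large $t$. With (3.3), this proves part 2.

For part 3, normalize $\sum\dot\ell^2=1$, so that every variable has relative change at most 1 in modulus. Then $\dot p_a=\dot a'+o(1)$. Put $\ell_a=p_a-a$. On the chain, $\dot p_a$ is also a convex combination of $\dot a$ and $\dot\ell_a$, with weight at most $1/M$ on the latter. Hence

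$$(1-1/M)|\dot a|\le|\dot a'|+|\dot\ell_a|/M+o(1).$$

The chain ends at $u_0$, where $\dot u_0=0$. The Cauchy–Schwarz inequality gives

$$|\dot u_d|\le(1-1/M)^{-d}\sqrt d/M+o(1)\le2\sqrt d/M.\qquad\square$$

**Theorem 3.6** *There is a constant $\Lambda$, depending only on $\tau$, such that the following hold whenever $\varepsilon\le1/N$ and $k$ is an integer with $\Lambda\le k\le E/\Lambda$.*

1. *If $k\le K/\Lambda$, then $R(\varepsilon,k,N)=2^{\Theta(N)}$. The lower bound holds for linear programs in which $y_{\mathcal A}(\mu)$ is bounded away from zero, so that $C(\mu)\to0$.*
2. *If $k\ge\Lambda K$, then $R(\varepsilon,k,N)=N^{\Theta(\varepsilon N^2/k)}$.*

*Proof* We take $\Lambda$ sufficiently large, and note that $N\ge E\ge\Lambda k\ge\Lambda^2$.

Both lower bounds use $m=k+1$ and $\phi=v_0$. For $1\le q\le\lfloor(b^d-1)/2\rfloor$, call $\mu=t^{2q+1/4}$ *good* and $\mu=t^{2q-1/2}$ *bad*. These points alternate along the path. They correspond to the even and odd cases of Lemma 3.5, and one large $t$ serves for all of them. By Lemmas 2.5 and 3.2, it suffices to obtain $\gamma\le\varepsilon$ and $\omega\le\omega_-$ at the good points, and $\omega\ge\omega_+$ at the bad points, with (3.1) satisfied for $p=m$.

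*Part 1, lower bound.* Take $M=\lfloor N/3\rfloor$, $b=2$ and $d=\lfloor M/100\rfloor$. Then $D\le M/10$ and $m\le M/20$. Let $u=u_0$ be a variable, and use type L with

$$\ell_0=u-1,\qquad\ell_1=2-u+8m/M.$$

Let $\mathcal I$ consist of $m$ copies of $\ell_1$, one copy of $2-u$, $M$ copies of $6-u$, the basic functions, and $M$ further copies of $u_d$. There are at most $3M$ constraints, and $1<u<2$. Stationarity in $u$ reads

$$\frac Pu+\frac m{u-1}=\frac M{6-u}+\frac1{2-u}+\frac m{\ell_1}.\tag{3.4}$$

At a good point, $P/u\ge M/2$, so $1/(2-u)\ge M/2-M/4-M/8=M/8$. It follows that $\ell_0\ge1/2$ and

$$\gamma\le\frac{m(2-u)^2}{\ell_0^2}\le\frac{256m}{M^2},\qquad\omega\le\frac{32m}M.$$

At a bad point, $P/u\le M/10$, so $m/(u-1)\ge M/10$. It follows that $\ell_0\le10m/M\le1/2$ and $\omega\ge M/(20m)$.

The inequality $m\le2E/\Lambda$ gives $\gamma\le\varepsilon$ at the good points, and $m\le2K/\Lambda$ gives (3.1). Hence $R\ge2^{d-1}-1$. Finally, if $u\le3/2$, the right side of (3.4) is at most $M$. Thus $\ell_0\ge m/M$ on the whole path.

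*Part 1, upper bound.* If $\nu_1(\mu)\le\varepsilon$, then $\operatorname{it}(\mu)=O(1)<k$. The points $\mu_q'$ therefore lie in different components of $\{\mu:\nu_1(\mu)>\varepsilon\}$.

By (2.1), this set is the projection of a set of tuples $(\mu,c,y,\Delta c,\eta)$, where $\Delta c=J\xi$. After $x$ and $\xi$ are eliminated, the tuples are described by linear equations, the equations $c_iy_i=\mu$, and the inequalities $\mu>0$, $y_i>0$ and

$$\sum_{\mathcal A}c_i^2\eta_i^2>\varepsilon\Big(\mu\,\Delta c^T\eta+\sum_{\mathcal I}c_i^2\eta_i^2\Big).$$

Replace each inequality $f>0$ by $fs^2=1$, with a new variable $s$. This gives equations of degree at most 6 in at most $5N+3$ variables. A real variety defined by equations of degree at most $\Delta$ in $l$ variables has at most $\Delta(2\Delta-1)^{l-1}$ components [12]. Hence $R=2^{O(N)}$.

*Part 2, lower bound.* Put $r=E/k$. Since $K\ge N^{1/3}$, we have $\Lambda\le r\le N^{2/3}/\Lambda$. Take

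$$M=\lceil N/2\rceil,\qquad b=\lfloor N^{1/3}\rfloor,\qquad d=\lfloor r/32\rfloor,$$

so that $D+M\le N$ and $m\le M$. Fix $u_0=1$, and use type Q with $\ell_0=u_d$. Let $\mathcal I$ consist of the basic functions and $M-m$ further copies of $u_d$.

By Lemma 3.5, $\gamma\le4md/M^2\le\varepsilon$ at the good points. Moreover, $\omega$ has order $t^{1/8}$ at the good points and $t^{1/4}$ at the bad points, so (3.1) holds for large $t$. Hence $R\ge\lfloor(b^d-1)/2\rfloor=N^{\Omega(r)}$.

*Part 2, upper bound.* We attach a different short label to each reversal. Fix $q$, let $\delta=k/(8N)$, and define

$$\mathcal D=\{i\in\mathcal A:y_i(\mu_q')<\delta y_i(\mu_q)\},\qquad j=|\mathcal D|.$$

Lemma 3.2 gives $k\le j+O(1+K^{3/2}k^{-1/2})$. Since $k\ge\Lambda K$, we have $j\ge k/2$.

Now let $\mu\le\mu_q'$ and $\rho_i=y_i(\mu)/y_i(\mu_q)$. Applying (2.2) between $\mu_q'$ and $\mu$ gives

$$\frac1j\sum_{i\in\mathcal D}\rho_i\le\frac{2N\delta}j\le\frac12.\tag{3.5}$$

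By (2.1), the functional $j^{-1}\sum_{\mathcal D}\eta_i/y_i(\mu_q)$ is bounded in modulus on $L$ by $(\varepsilon\mathcal E_{\mu_q}/j)^{1/2}$. It therefore has a representation

$$\frac{\bar a^TH^{1/2}\xi}{\sqrt{\mu_q}}+\sum_{i\in\mathcal I}\frac{a_i\eta_i}{y_i(\mu_q)},\qquad\|\bar a\|^2+\|a\|^2\le\frac\varepsilon j\le\frac{2r}{N^2}.$$

Define $\mathcal S_q=\{i\in\mathcal I:|a_i|>1/(16N)\}$. This set does not depend on $\mu$, and $|\mathcal S_q|\le512r$.

Apply the functional to the difference of the points at $\mu$ and $\mu_q$. By (3.5), its value is at most $-1/2$. Since $Q\le N$, the Cauchy–Schwarz inequality gives

$$\Big|\frac{\bar a^TH^{1/2}\xi}{\sqrt{\mu_q}}-\sum_{i\in\mathcal I}a_i\Big|\le2\sqrt{r/N}\le\frac18.$$

By (2.2), the indices outside $\mathcal S_q$ contribute at most $1/8$ to $\sum_{\mathcal I}|a_i|\rho_i$. Hence $\sum_{\mathcal S_q}|a_i|\rho_i\ge1/4$. As $\|a\|_1\le\sqrt{2r/N}\le1/8$, we conclude that

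$$\text{for every }\mu\le\mu_q',\text{ some }i\in\mathcal S_q\text{ has }y_i(\mu)\ge2y_i(\mu_q).\tag{3.6}$$

Define

$$n_i(q)=\Big\lfloor\log_2\sup_{\mu\le\mu_q}\frac{y_i(\mu)}{y_i(\mu_q)}\Big\rfloor,$$

which lies between 0 and $\log_2N$ by (2.3). Label $q$ with the set of pairs $(i,n_i(q))$, $i\in\mathcal S_q$.

If $q'>q$, then (3.6) at $\mu=\mu_{q'}$ gives an $i\in\mathcal S_q$ for which the denominator has at least doubled. The supremum of the numerator cannot increase, so $n_i(q')<n_i(q)$. The labels are therefore distinct, and

$$R\le\big(1+N(1+\log_2N)\big)^{512r}=N^{O(r)}.\qquad\square$$

## 4 Conclusion and further research

We have determined how much an observed eigenvalue cluster guarantees about the later performance of the preconditioner of [9], on the exact central path with a fixed partition and $G=A$. A radius $O(N^{-2})$ is necessary and sufficient for a bounded worst-case iteration count. Knowing the optimal active set limits the damage from a larger radius, but does not improve this threshold. When no constraints are eliminated, the threshold is $O(N^{-1/2})$. For a fixed, sufficiently large iteration limit, a constant-factor increase in the radius takes the worst-case number of reversals from zero to $2^{\Theta(N)}$.

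The examples are deliberately extreme. They contain many equal multipliers, and those of Sect. 3.2 have coefficients of very different sizes, so they do not describe typical behavior. We have not treated infeasible iterates, changing partitions, or iteration counts for a frozen $G$ when $A$ varies. The number of reversals also remains undetermined when $k$ is within a constant factor of $\varepsilon N^2$ or of $(\varepsilon N^4)^{1/6}$.
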